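# Tree Embeddings after a Cheap Contraction, with Applications to Survivable Fat Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—The published approximation ratios for the SURVIVABLE MULTI-LEVEL FAT TREE problem (SMFT) include one that is linear in the Steiner degree $\Delta_s$ and one that is logarithmic in the number $n$ of nodes. To improve on both at once we need tree embeddings whose stretch does not grow with $n$. We prove that they exist once a small part of the network has been bought.**

**Let $\varepsilon\in(0,1/2]$. Every connected undirected graph with edge lengths has a random edge set $F$, of length at most $\varepsilon$ times that of a minimum spanning tree, and a random tree that dominates the graph with $F$ contracted and stretches every original distance by $O(\log(1/\varepsilon))$ in expectation. This bound is optimal. It gives a randomized $O(\log^2(\Delta_s\log n)\log\log n)$-approximation for SMFT, which is $O((\log\log n)^3)$ when $\Delta_s$ is polylogarithmic. It also gives a randomized $O(\log^2N\log g)$-approximation for undirected, edge-weighted GROUP STEINER TREE with $g$ groups of size at most $N$. Finally, for every fixed $\Delta_s\ge3$ and $\eta>0$, we show that approximating SMFT within $\Delta_s-1-\eta$ is NP-hard.**

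**Keywords:** Access networks, Approximation algorithms, Metric embeddings, Group Steiner tree, Survivable tree.

## I. INTRODUCTION

Access networks are usually trees, so surviving a link failure requires backup links. The nodes below the central office can only aggregate traffic, and a backup path therefore may not use nodes that lie deeper than the node it protects. Xu, Anshelevich and Chiang [2] modeled this as SMFT.

An instance is an undirected graph on $n$ nodes with non-negative edge weights $w$. Its nodes are *terminals* or *Steiner nodes*. A given tree $G_0$, rooted at $r$, spans exactly the terminals, and the *level* of a terminal is its depth in $G_0$. A *$t$-arm* is a path that uses no edge of $G_0$, has only Steiner nodes in its interior, and leads from $t$ to another terminal of the same or lower level. An edge set provides all backup paths exactly when it contains a $t$-arm for every terminal $t\ne r$ [1, Prop. II.1]. We seek the lightest such set. The *Steiner degree* $\Delta_s$ is the largest number of Steiner neighbors of a terminal.

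Ngo, Nguyen and Xu [1] obtained the ratios $2\log_2n$ and $2\Delta_s+2$, a third ratio in terms of arm length, and APX-hardness. On a tree, the cost of choosing among $\Delta_s$ attachment points can be made logarithmic in $\Delta_s$ [3]. But embedding a graph into trees loses $\Theta(\log n)$ [4], [5], which erases the gain.

A small Steiner degree has a second effect. The useful attachment points can all be connected at a cost not far above the optimum, so we can afford to buy a small fraction of their spanning tree outright. Our main theorem says that such a purchase removes $n$ from the embedding.

Let $G$ have edge lengths $\ell\ge0$, and let $\mathrm{mst}(G)$ be the length of its minimum spanning tree. A *contracted embedding* $(F,T)$ consists of an edge set $F$ and a tree $T$ on the vertices of $G/F$. Each edge of $T$ has length equal to the distance between its ends in $G/F$. Thus $d_T\ge d_{G/F}$.

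**Theorem I.1.** *For every connected undirected graph $G$ and every $\varepsilon\in(0,1/2]$, one can compute in expected polynomial time a distribution over contracted embeddings such that $\ell(F)\le\varepsilon\cdot\mathrm{mst}(G)$ always holds, and*
$$\mathbf E[d_T(u,v)]\le O(\log(1/\varepsilon))\cdot d_G(u,v)\quad\text{for all }u,v.$$

The bound is optimal. In a unit-length graph with fewer than $1/\varepsilon$ vertices $F$ must be empty, so the logarithmic lower bound of [4] applies.

Our other contributions are as follows. The algorithms are randomized and their ratios hold in expectation. Logarithms in asymptotic bounds are taken to be at least $1$.

- We approximate SMFT within $O(\log^2(\Delta_s\log n)\log\log n)$. For $\Delta_s=\log n$, this improves the degree and size bounds of [1] from $O(\log n)$ to $O((\log\log n)^3)$.
- We approximate GROUP STEINER TREE within $O(\log^2N\log g)$ in general undirected graphs. The best bounds we know of are $O(N)$ [6] and the $O(\log\min\{n,g\}\log g)$ of Belgi and Nutov [7], who build on work of Hajiaghayi and Yun. For polylogarithmic $N$, ours is $O(\log g\,(\log\log g)^2)$. We do not reach the $O(\log N\log g)$ known on trees [3], which [7] also does not obtain.
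- For networks with positive integer capacities and a given $k$, we construct an oblivious routing with congestion $O(\log k)$ on all feasible demands of total size at most $k$. The general bound is $O(\log n)$ [8].
- We show that the ratio $2\Delta_s+2$ of [1] is optimal up to a factor of about two for large fixed $\Delta_s$. Hence no ratio polylogarithmic in $\Delta_s$ alone is possible unless $\mathbf P=\mathbf{NP}$.

Earlier tree embeddings avoid $n$ by exempting an $\varepsilon$-fraction of the pairs [9] or by considering only $k$ terminals [10]. Theorem I.1 covers every pair. Contracting a cheap forest first is reminiscent of prize-collecting clustering [11]. Our random partition and its analysis are those of [12], [5]. Protecting selected paths by discounting their length comes from [13], and our charging of those paths is inspired by the "big pieces" arguments of David and Semmes [14].

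Section II proves Theorem I.1, Section III gives the algorithms, and Section IV proves the hardness result.

## II. TREE EMBEDDINGS AFTER A CHEAP CONTRACTION

We first prove a weighted form. For an edge $e=uv$, write $d_T(e)=d_T(u,v)$.

**Theorem II.1.** *Given weights $x_e\ge0$ and $c\ge2$, let $C=\mathrm{mst}(G)+\sum_ex_e\ell_e$. In expected polynomial time one can find a contracted embedding with $\ell(F)=O(C/c)$ and $\sum_ex_ed_T(e)=O(C\log c)$.*

The usual construction cuts the graph at every distance scale. Each scale costs the logarithm of the growth rate of balls, plus a constant that is due even on a path. We charge the growth to a record density kept by each edge, which rises from $1$ to at most $c$. We avoid the constant by not cutting near certain almost straight paths, which are copied into the tree whole.

The following notation is used throughout the section. Contract the edges of length zero and scale so that the least length is $1$. Add $1$ to $x_e$ on a minimum spanning tree, and call its edges *heavy*. The ends of any edge $e$ are joined by a path of heavy edges of length at most $\ell_e$ each, and this remains true after contractions.

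The *volume* of $e$ is $x_e\ell_e$, so the total volume is $C$. An edge is *inside* a set if both its ends are. Balls $B(u,s)$ are closed. Put
$$K=10^4,\qquad \rho_i=K^i,\qquad R_i=100\rho_i.$$
Let $I$ be least with $\rho_I\ge10\,\ell(E)$. The *scales* are $0\le i<I$.

We use the Goemans–Williamson (GW) algorithm [15], in the form stated in [16]. Given a root and prizes $\pi\ge0$ on the other vertices, it returns a tree $Q$ through the root with
$$\ell(Q)+2\pi(V\setminus Q)\le2\big(\ell(Q')+\pi(V\setminus Q')\big)$$
for every tree $Q'$ through the root. Call $Q$ *profitable* if $\ell(Q)<2\pi(Q)$. If the returned tree is not profitable, then $\ell(Q')\ge\pi(Q')$ for every $Q'$.

### A. Buying the Dense Parts

Some vertices will become *hubs*, each with a radius $R(z)$. Initially there are no hubs and all edges are *free*. In round $i=0,\dots,I-1$, apply the following rules to the current graph until neither applies.

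1. If the free edges inside some ball $B(p,R_i)$ have volume more than $cR_i$, declare them *absorbed* and make $p$ a hub of radius $R_i$.
2. For a hub $z$ of radius $R_i$, run GW with root $z$ and prize $KR(z')$ on every other hub $z'$. If the tree is profitable, add it to $F$ and contract it into one hub of radius $R_i$.

Each application absorbs or contracts an edge, so the process takes polynomial time. From now on we work in the final graph $G/F$, with loops removed and with metric $d$.

At scale $i$, a hub is *large* if $R(z)\ge R_i$, and *small* otherwise. An edge is *counted* if it is not inside $B(z,R(z))$ for any small hub $z$. Let $\mu_i(u,s)$ be the volume of the counted edges inside $B(u,s)$.

**Lemma II.2.** *The following hold.*

*(a) $\ell(F)\le2KC/c$.*

*(b) Every connected subgraph $Q$ that contains a hub has $\ell(Q)\ge K\big(\sum_{z\in Q}R(z)-\max_{z\in Q}R(z)\big)$, where $z$ ranges over hubs. In particular, large hubs are at least $KR_i$ apart.*

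*(c) If no large hub is within $2R_i$ of $u$, then $\mu_i(u,R_i)\le cR_i$.*

*Proof:* Rule 1 adds at most $C/c$ in total to the sum of the radii. Rule 2 lowers that sum by at least $1/(2K)$ times the length it buys. This gives (a).

We prove (b) at the end of each round, by induction. A tree containing a hub of radius $R_i$ satisfies it because Rule 2 does not apply. Any other tree was untouched in round $i$.

For (c), every vertex formed by contraction in round $i$ or later is a large hub. So $B(u,R_i)$ was already contained in the corresponding ball at the end of round $i$. Suppose an edge inside it was absorbed in a round $j\le i$. That edge is inside $B(z,R_j)$ for a final hub $z$ with $R(z)\ge R_j$. Since $d(u,z)\le2R_i$, this hub is small and the edge is not counted. Thus all counted edges inside the ball were free at the end of round $i$, when Rule 1 did not apply. ■

### B. Ignoring Clumps

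Fix a scale $i$, and drop the subscript from $\rho_i,R_i,\mu_i$. We define two kinds of *clumps*:

- a *hub clump* is a ball $B(z,3R(z))$ around a small hub;
- a *dense clump* is a ball $B(u,s)$, with $s=R_j$ for some $0\le j<i$, such that $\mu(u,s)/s>K\mu(u,\rho)/\rho$.

A move from $a$ to $b$ costs nothing if $a$ and $b$ share a clump, and costs $d(a,b)$ otherwise. Let $y(u,v)$ be the least cost of a sequence of moves from $u$ to $v$. Then $y\le d$, and edges that are not counted have $y$-length zero.

**Lemma II.3.** *For all $u,v$ we have $d(u,v)\le2y(u,v)+\rho/4$.*

*Proof:* Divide an optimal sequence into consecutive segments. A segment starting at $a$ ends at the first vertex $b$ with $d(a,b)>\rho/4$. A final incomplete segment advances at most $\rho/4$. It suffices to show that a complete segment has cost $Y\ge d(a,b)/2$.

The dense clumps used by the segment have radius at most $\rho/100$ and centers within $\rho/3$ of $a$. Choose a disjoint subfamily $B(u_k,s_k)$ greedily, by decreasing radius. Every dense clump used lies in some $B(u_k,3s_k)$.

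Put $m=\sum_k\mu(u_k,s_k)$. For each $k$, all chosen balls lie in $B(u_k,\rho)$, so $\mu(u_k,s_k)>Ks_km/\rho$. Summing over $k$ gives $\sum_ks_k\le\rho/K$.

Shortcut the segment so that each tripled ball and each hub clump is used for at most one move. Let $S$ be the total radius of the hubs whose clumps are still used. There is a walk from $a$ to $b$ through these hubs, of length
$$W\le Y+6\rho/K+6S.$$
Lemma II.2(b) gives $K(S-R/K)\le W$. Hence $(1-6/K)W\le Y+606\rho/K$. Since $W\ge d(a,b)>\rho/4$, we get $Y\ge(1-2430/K)\,d(a,b)\ge d(a,b)/2$. ■

### C. Highways

A *highway* is a sequence of one or more distinct vertices, viewed as a path whose edges have their $d$-lengths. We require that the distance along the path between any two of its vertices be at most $33$ times their $d$-distance.

At scale $i$, an edge is *short* if $\ell_e\le\rho_i/10$, and *long* otherwise. For a vertex $q$, let $X_q$ minimize the $x$-weight of the short edges leaving it, subject to
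$$B(q,2\rho_i)\subseteq X_q\subseteq B(q,5\rho_i).$$
Let $\kappa_i(q)$ be this minimum. The next lemma supplies one budget that serves all scales.

**Lemma II.4.** *For every $\tau>0$ one can compute vertex weights $\omega_\tau\ge0$, of total at most $16C/\tau$, with the following property. Whenever $\kappa_i(q)\ge\tau$, one can find a highway in $B(q,14\rho_i)$ of $\omega_\tau$-weight at least $\rho_i/2$.*

*Proof:* We place *tokens* on vertices. Each has a size, which is also the radius of its *ball*. Initially there are no tokens and all edges are *untaken*.

In round $i=0,\dots,I-1$, with $\rho=\rho_i$, visit each vertex $q$ once. Its *load* is the sum of two terms:

- $16/\tau$ times the volume of the untaken edges inside $B(q,6\rho)$;
- the total size of the live tokens from earlier rounds located in $B(q,7\rho)$.

If the load is at least $16\rho$, take these edges, kill these tokens, and place a token of size $8\rho$ at $q$. Every taken edge remains inside the ball of some live token.

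Consider $16/\tau$ times the untaken volume, plus the total size of the live tokens. Each placement lowers this quantity by at least the size placed. So we may let $\omega_\tau(v)$ be the total size ever placed at $v$.

Suppose $\kappa_i(q)\ge\tau$, and consider the end of round $i$. If a token of this round lies within $14\rho$ of $q$, its location is the required highway. Otherwise the load of $q$ is below $16\rho$. Moreover, every taken edge inside $B(q,6\rho)$ is inside the ball of a live earlier token located in $B(q,7\rho)$.

By max-flow min-cut, the short edges carry a flow of value $\tau$ from $B(q,2\rho)$ to the complement of $B(q,5\rho)$. We may take its paths to lie in $B(q,6\rho)$. The untaken volume there is below $\tau\rho$. So some flow path, from $a$ to $b$, has untaken length below $\rho$. Note that $d(a,b)>3\rho$.

Let $\sigma(v)$ be the largest size of a live token at $v$, or $0$ if there is none. On $B(q,7\rho)$ define
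$$h(u,v)=\max\{d(u,v)/33,\ d(u,v)-\sigma(u)-\sigma(v)\}.$$
Follow the flow path. At a taken edge, record the center of a token ball containing it, and skip to the last vertex of the path in that ball. This gives a sequence from $a$ to $b$ through distinct centers.

The gaps between its balls total at most $\rho$, and the sizes total at most $16\rho$. So the sequence has $d$-length at most $33\rho$. Each step has $h$-length at most its gap plus $1/33$ of its $d$-length, so the total $h$-length is at most $2\rho$.

Let $P$ be an $h$-shortest path from $a$ to $b$ in the complete graph on $B(q,7\rho)$. Since $d/33\le h\le d$, it is a highway. Finally $3\rho<d(a,b)\le2\rho+2\sigma(P)$, so $\omega_\tau(P)\ge\sigma(P)\ge\rho/2$. ■

### D. Cutting at Each Scale

For $i=I-1,\dots,0$ we choose highways *of scale $i$* and an edge set $D_i$. Highways of larger scales are called *old*. We again drop the subscript $i$.

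A vertex is *shielded* if it is within $20\rho$ of an old highway or within $2R$ of a large hub. It is *active* if it is not shielded and its component in the graph of short edges has $d$-diameter more than $10\rho$.

**Lemma II.5.** *Every active vertex $u$ has $\rho/4\le\mu(u,\rho)\le\mu(u,R)\le cR$ and $1\le\kappa(u)\le100c$.*

*Proof:* Lemma II.2(c) gives $\mu(u,R)\le cR$. A path of short heavy edges leads from $u$ out of $B(u,5\rho)$, so $\kappa(u)\ge1$.

Stop this path at its first vertex beyond distance $0.9\rho$. It then lies in $B(u,\rho)$ and has $y$-length at least $\rho/4$, by Lemma II.3. Only counted edges contribute to this length, so $\mu(u,\rho)\ge\rho/4$.

Now take the vertices within $y$-distance $\beta$ of $B(u,2\rho)$, for $\beta$ uniform in $[0,\rho]$. By Lemma II.3 this set lies in $B(u,5\rho)$. The short edges leaving it have expected weight at most $\mu(u,R)/\rho\le100c$. ■

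Put $\Gamma=(100K)^2$. An active vertex $u$ is *tame* if $\mu(u,R)\le\Gamma\mu(u,\rho)$, and *wild* otherwise. The construction at scale $i$ has four steps.

1. Put all long edges in $D_i$.
2. Choose a maximal set $M$ of tame vertices at pairwise distances more than $2\rho$. For each $q\in M$, put the short edges leaving $X_q$ in $D_i$.
3. Scan $M$ in non-increasing order of $\kappa$. Keep $q$ if it is more than $30\rho$ from every vertex kept so far. For each kept $q$, let $\tau(q)$ be the power of two in $(\kappa(q)/2,\kappa(q)]$, and choose a highway $P_q$ by Lemma II.4 with $\tau=\tau(q)$.
4. A *center* is a counted edge $f$ of positive volume whose ends are within distance $2\rho$. Locate it at one end $u_f$. Order the centers by sampling without replacement, with probability proportional to volume. Choose $\beta$ uniformly in $[2\rho,3\rho]$. Assign each wild vertex $u$ to the first center with $y(u,u_f)\le\beta$, which exists by Lemma II.5. Put in $D_i$ the short edges joining wild vertices with different centers.

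Only Step 4 is random, and it does not affect the other steps at any scale. A new highway is more than $2\rho$ from the other new ones and more than $6\rho$ from the old ones. Hence
$$\text{distinct highways of scales at least }i\text{ are more than }2\rho_i\text{ apart.}\tag{1}$$

**Lemma II.6.** $\mathbf E\big[\sum_i\rho_i\,x(D_i)\big]=O(C\log c)$.

*Proof:* We bound the contribution of each step that cuts edges.

*Step 1.* An edge $e$ contributes $x_e\sum_{\rho_i<10\ell_e}\rho_i=O(x_e\ell_e)$.

*Step 2.* Assign each $q\in M$ to a kept vertex $q'$ within $30\rho$ that has $\kappa(q')\ge\kappa(q)$. For a fixed $q'$, the balls $B(q,\rho)$ are disjoint subsets of $B(q',31\rho)$. Each has
$$\mu(q,\rho)\ge\mu(q,R)/\Gamma\ge\mu(q',31\rho)/\Gamma>0.$$
So at most $\Gamma$ vertices are assigned to $q'$. They contribute at most
$$\Gamma\rho\,\kappa(q')\le4\Gamma\,\tau(q')\,\omega_{\tau(q')}(P_{q'}).$$
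By (1), the highways of all scales are vertex-disjoint. The total is therefore at most $4\Gamma\sum_\tau\tau\,\omega_\tau(V)$, where $\tau$ ranges over the powers of two in $[1,100c]$. This is $O(C\log c)$.

*Step 4.* Fix an edge $e=uv$, with the same end $u$ designated at all scales. Its *record* $\Theta_i$ is the maximum of $1$ and the numbers
$$\min\{c,\ \mu_j(u,R_j)/R_j\}\qquad(0\le j\le i,\ R_j\ge\ell_e).$$
The record is non-decreasing and lies in $[1,c]$. Put $\Theta_{-1}=1$.

Suppose that at scale $i$ the edge is short and both its ends are wild. Put $\delta=y(u,v)\le\ell_e$ and $\gamma=\mu(u,R)/\mu(u,\rho)>\Gamma$. If $\delta=0$ the edge is not cut in Step 4, so assume $\delta>0$.

Sort the centers by $a_f=\min\{y(u,u_f),y(v,u_f)\}$. If $e$ is cut, consider the first center $f$ in the random order with $a_f\le\beta$. It satisfies $a_f\le\beta<a_f+\delta$, and in the random order it precedes all its predecessors in the sorted order. For a given $f$, these events have joint probability at most $(\delta/\rho)\,x_f\ell_f/W_f$. Here $W_f$ is the volume of $f$ and its sorted predecessors.

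Only centers with $\rho<a_f\le3\rho$ matter. All counted edges of positive volume inside $B(u,\rho)$ come before them in the sorted order. By Lemma II.3, all centers with $a_f\le3\rho$ are inside $B(u,R)$. Summing over $f$ gives
$$\Pr[e\text{ is cut in Step 4}]\le(\ell_e/\rho)\ln\gamma.\tag{2}$$

We claim that $\Theta_{i-1}\le K\mu(u,\rho)/\rho$. The right side is at least $1$ by Lemma II.5. Take $j<i$ with $R_j\ge\ell_e$. Since $\delta>0$, the edge $e$ is inside no clump. In particular $B(u,R_j)$ is not a dense clump, so
$$\mu_i(u,R_j)/R_j\le K\mu(u,\rho)/\rho.$$
Also $\mu_j(u,R_j)=\mu_i(u,R_j)$. Otherwise $B(u,R_j)$ would meet $B(z,R(z))$ for a hub with $R_j\le R(z)<R_i$, and $e$ would be inside the hub clump of $z$. This proves the claim.

Lemma II.5 also gives $\Theta_i\ge\mu(u,R)/R$. Therefore
$$\Theta_i/\Theta_{i-1}\ge\gamma/(100K)\ge\sqrt\gamma.$$
By (2), the expected contribution of $e$ at this scale is at most $2x_e\ell_e\ln(\Theta_i/\Theta_{i-1})$. The sum over all scales is at most $2x_e\ell_e\ln c$. ■

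**Lemma II.7.** *After $D_i$ is deleted, every component either has $d$-diameter at most $10R$ or lies within distance $10R$ of a single old highway.*

*Proof:* Let $Z$ be a component. We may assume that its component in the graph of short edges has diameter more than $10\rho$. If $Z$ contains a tame vertex, then $Z\subseteq X_q$ for some $q\in M$, and we are done. So assume that all its vertices are wild or shielded.

A connected set of wild vertices in $Z$ has a common center. By Lemma II.3 it has diameter at most $13\rho$. We may thus assume that $Z$ contains a shielded vertex, and then every vertex of $Z$ is within $14\rho$ of one.

Give each vertex an *anchor* within distance $3R$, namely a large hub or an old highway. Anchors of vertices adjacent in $Z$ are within $7R$ of each other. Large hubs are at least $KR$ apart. By (1), old highways are more than $2K\rho=200R$ apart.

So if adjacent vertices have different anchors, one is a hub and the other is a highway. No hub is within $7R$ of two old highways. As $Z$ is connected, its anchors are either a single hub, or a single highway together with hubs within $7R$ of it. ■

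### E. Assembling the Tree

*Proof of Theorem II.1:* Lemma II.2(a) bounds $\ell(F)$. Repeat Step 4 at all scales until $\sum_i\rho_ix(D_i)$ is at most twice the bound of Lemma II.6.

For $0\le i\le I$, the *$i$-clusters* are the components left after deleting all $D_j$ with $j\ge i$. The $0$-clusters are singletons, and the only $I$-cluster is the whole graph.

Give each $i$-cluster $S$ a *spine*. If $S$ has diameter at most $10R_i$, its spine is one of its vertices. Otherwise, by Lemma II.7, we can take a highway of scale more than $i$ that is within $10R_i$ of every vertex of $S$.

We build a tree from the top down, assigning each cluster a copy of its spine. For a vertex $u$, let $\phi_i(u)$ be the spine vertex nearest to $u$, in the copy assigned to its $i$-cluster.

Let $S'$ be an $(i-1)$-cluster contained in the $i$-cluster $S$. If their spines agree, they share a copy. Otherwise $S'$ gets a fresh copy, and we join $\phi_{i-1}(u_0)$ to $\phi_i(u_0)$ for one vertex $u_0\in S'$. Every edge has the $d$-length of the underlying pair, so the tree dominates $d$.

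If the spines differ, then $S'$ has diameter $O(\rho_i)$. This is immediate unless both clusters exceed their diameter thresholds. In that case the spines are distinct highways within $20R_i<2\rho_{i+1}$ of each other. By (1), the spine of $S'$ has scale exactly $i$. Its diameter is then at most $28\rho_i$, as required.

Highways stretch distances by at most $33$. So whether or not the spines agree, $\phi_{i-1}(u)$ and $\phi_i(u)$ are at tree distance $O(\rho_i)$.

Now take an edge $e=uv$, and let $k$ be the largest scale with $e\in D_k$. Then $u$ and $v$ share a $(k+1)$-cluster, and $\ell_e\le\rho_{k+1}$. Hence $\phi_{k+1}(u)$ and $\phi_{k+1}(v)$ are at tree distance $O(\rho_{k+1})$. Summing the geometric series, $\phi_0(u)$ and $\phi_0(v)$ are at tree distance $O(\rho_k)$. The $x$-weighted sum of these distances is $O(\sum_i\rho_ix(D_i))=O(C\log c)$.

Gupta's algorithm [17] turns a weighted tree with marked nodes into a tree on the marked nodes alone, multiplying their distances by factors in $[1,8]$. Apply it to the nodes $\phi_0(u)$, and then lower each edge length to the $d$-distance between its ends. ■

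We pass to a distribution by the standard multiplicative-weights argument, as in [8].

**Lemma II.8.** *Suppose an oracle, given positive prices $p\in\mathbb R^m$, returns a vector $a\ge0$ with $\langle p,a\rangle\le\alpha\|p\|_1$. Then $O(m\log m)$ calls yield a convex combination of its answers with all coordinates at most $3\alpha$.*

*Proof:* Start with $A=0$ and call the oracle with $p_e=\exp(A_e)$. For its answer $a$, put $\lambda=\alpha/\max\{\alpha,\|a\|_\infty\}$ and add $\lambda a/\alpha$ to $A$. This multiplies $\sum_e\exp(A_e)$ by at most $1+2\lambda$.

Stop when the sum $\Lambda$ of the $\lambda$'s exceeds $\ln m$. Then $\|A\|_\infty\le\ln m+2\Lambda\le3\Lambda$, so the coefficients $\lambda/\Lambda$ work. Every call has $\lambda=1$ or raises a coordinate by $1$, which bounds the number of calls. ■

Rounding the prices to within a factor of two changes only the constant.

*Proof of Theorem I.1:* Given prices $p_e$, take $x_e$ proportional to $p_e/\ell_e$, scaled so that $\sum_ex_e\ell_e=\mathrm{mst}(G)$. Apply Theorem II.1 with $c=4K/\varepsilon$. Then $\ell(F)\le\varepsilon\cdot\mathrm{mst}(G)$ by Lemma II.2(a), and
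$$\sum_ep_e\,d_T(e)/\ell_e=O(\log(1/\varepsilon))\,\|p\|_1.$$
Lemma II.8 bounds the expected stretch of every edge. The triangle inequality extends the bound to all pairs. ■

## III. APPROXIMATION ALGORITHMS

### A. Group Steiner Tree

In GROUP STEINER TREE we seek a shortest tree that contains a given root and meets each of $g$ vertex sets, called groups. Let $N\ge2$ bound their sizes.

We use the rounding of [3]. Suppose the graph is a tree, and capacities $x$ support a unit flow from the root to each group separately. Then one can sample a subtree through the root, of expected length at most $\sum_ex_e\ell_e$, that meets each group with probability $\Omega(1/\log N)$.

**Lemma III.1.** *Give the groups non-negative weights of total $\Pi>0$, and let $B>0$ be at least the optimum. In expected polynomial time one can find a tree through the root, of expected length $O(B\log^2N)$, that meets groups of expected total weight at least $\Pi/8$.*

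*Proof:* Start with a set $U$ containing only the root. Give each $v\notin U$ a prize equal to $2B/\Pi$ times the weight of the groups containing it. Vertices of $U$ have prize zero. While GW returns a profitable tree, add its vertices to $U$.

The initial prizes total at most $2NB$. So $U$ is spanned by a connected subgraph of length at most $4NB$. At the end, the optimal tree has prize at most $B$. It therefore meets groups of weight at least $\Pi/2$ at vertices of $U$. These vertices and the root lie on a tour of length at most $2B$ in the metric induced on $U$.

Apply Theorem I.1 to this metric with $\varepsilon=1/N$, and sample $(F,T)$. Then $\ell(F)\le4B$. Restrict the groups to $U$ and map them to $T$, where they still have size at most $N$. Some subtree of $T$ through the root, of expected length $O(B\log N)$, meets groups of weight at least $\Pi/2$.

On $T$, solve the following linear program. Minimize the cost of capacities that support, separately for each group $j$, a flow of value $z_j\le1$ from the root. Require that the weighted sum of the $z_j$ be at least $\Pi/2$. The expected optimum is $O(B\log N)$.

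The groups with $z_j\ge1/4$ have weight at least $\Pi/4$. Multiply the capacities by four and take the union of $O(\log N)$ independent roundings. Each of these groups is met with probability at least $1/2$. Finally, replace the tree edges by shortest paths in the contracted metric, add $F$, and expand everything into paths of the original graph. ■

**Theorem III.2.** *Undirected, edge-weighted GROUP STEINER TREE has a randomized $O(\log^2N\log g)$-approximation.*

*Proof:* An optimum of zero is easily detected. Otherwise try all powers of two in the relevant range for $B$, discard failed trials, and keep the best result. For each $B$, apply Lemma III.1 $O(\log g)$ times, with weight $1$ on each group not yet met. When $B$ is at least the optimum, at most one group remains in expectation. Connect each remaining group by a shortest path, which costs at most the optimum. ■

### B. Survivable Multi-Level Fat Trees

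**Theorem III.3.** *SMFT has a randomized $O(\log^2(\Delta_s\log n)\log\log n)$-approximation.*

*Proof:* Let $\lambda_t$ be the weight of a lightest $t$-arm. The proof of [1, Thm. III.3] constructs one arm per terminal, of total weight $O(\log n)\cdot\mathrm{OPT}$. Hence
$$\sum_t\lambda_t=O(\log n)\cdot\mathrm{OPT}.\tag{3}$$
Put $\lambda^*=\max_t\lambda_t\le\mathrm{OPT}$. Buy lightest arms for all terminals with $\lambda_t\le\lambda^*/n$, at total cost at most OPT. Call the other terminals *open*.

We build a GROUP STEINER TREE instance with a new root $o$. For each power of two $s\in(\lambda^*/n,2\lambda^*)$, take a copy $H_s$ of the subgraph induced by the Steiner nodes. Join $o$ to every vertex of $H_s$ by an edge of weight $s$. The group of an open terminal $t$ consists of the following new leaves:

- a *private* leaf, attached to $o$ with weight $\lambda_t$;
- for each $s\ge\lambda_t$ and each Steiner neighbor $v$ of $t$, a leaf attached to the copy of $v$ in $H_s$ with weight $w(tv)$.

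The groups have size $N=O(1+\Delta_s\log n)$.

This instance has optimum at most $5\,\mathrm{OPT}$. To see this, fix an arm for each open terminal in an optimal SMFT solution. Terminals whose arm is a single edge use their private leaves, at total cost at most $2\,\mathrm{OPT}$.

Every other arm lies in a *piece*, meaning a component of the solution's Steiner part together with its edges to terminals. Pieces are edge-disjoint. For a piece $Q$, take the least $s$ with $s\ge\lambda_t$ for all open $t$ whose arm lies in $Q$. Then $s\le2w(Q)$. Copy $Q$ into $H_s$ and join it to $o$, at cost at most $3w(Q)$.

Conversely, any tree through $o$ yields arms, of no greater total weight, for all terminals whose groups it meets. For a private leaf, buy the lightest arm. Any other branch at $o$ enters some $H_s$, and we buy its edges in the original graph. Among the terminals it meets, choose $t_0$ of lowest level. All the others now have an arm to $t_0$. Buy the lightest $t_0$-arm in place of the root edge, which is affordable because $\lambda_{t_0}\le s$.

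Guess $B$ as before. Apply Lemma III.1 $O(\log\log n)$ times, with weight $\lambda_t$ on the group of each terminal not yet served. By (3), the expected remaining weight is $O(\mathrm{OPT})$. Buy lightest arms for the remaining terminals. ■

### C. Oblivious Routing of Small Demands

An *oblivious routing* fixes a unit flow for each pair of vertices before the demands are known.

**Theorem III.4.** *Given a connected undirected network with positive integer capacities $x$, and $k\ge2$, one can compute in expected polynomial time an oblivious routing with the following property. Every demand of total size at most $k$ that can be routed within the capacities is routed with congestion $O(\log k)$.*

*Proof:* We adapt the duality of [8]. For positive lengths $\ell$, apply Theorem II.1 with $c=k$, noting that $\mathrm{mst}(G)\le\sum_ex_e\ell_e$. Map each edge of $T$ to a shortest path in $G/F$.

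Each tree edge also defines a cut of $G$. Let $L_f$ be the total capacity of the cuts of those tree edges whose paths use $f$. Then $\sum_f\ell_fL_f=\sum_ex_ed_T(e)$, and so
$$\sum_f\ell_f\big(L_f+k\cdot\mathbf 1[f\in F]\big)=O(\log k)\sum_fx_f\ell_f.$$
Lemma II.8, with $\ell_f=p_f/x_f$, gives a distribution with $\mathbf E[L_f+k\cdot\mathbf 1[f\in F]]=O(\log k)\,x_f$ for every $f$.

Route each pair along $T$, shorten the resulting walk to a simple path of $G/F$, and lift it to a simple path of $G$. A feasible demand sends at most the capacity of a cut across that cut. So an edge $f\notin F$ carries at most $L_f$. An edge of $F$ carries at most $k$. Averaging over the distribution proves the theorem. ■

## IV. HARDNESS OF APPROXIMATING SMFT

**Theorem IV.1.** *For every fixed integer $\Delta\ge3$ and every $\eta>0$, it is NP-hard to approximate SMFT within $\Delta-1-\eta$, even when $\Delta_s\le\Delta$ and all weights are $0$ or $1$.*

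*Proof:* Vertex cover in $\Delta$-uniform hypergraphs is NP-hard to approximate within any constant below $\Delta-1$ [18]. This holds even when all degrees are at most a constant $D$, which depends on $\Delta$ and the target ratio [19, Thm. 5 and the remark following it].

Take such a hypergraph, and let $\nu$ be the size of its minimum vertex cover. Color its hyperedges greedily with $\chi=\Delta D$ colors, so that hyperedges of equal color are disjoint. Let $q$ be a large constant and put $h=\chi q$.

For each hypergraph vertex $v$, create a path of Steiner nodes $v_0,\dots,v_{2^h}$ with edges of weight $1$. All other edges will have weight $0$. One further Steiner node $z$ is adjacent to every $v_0$.

The tree $G_0$ contains a path $r=b_0,\dots,b_{h-1}$, and each $b_i$ is adjacent to $z$. Now take any $0\le s<h$, any hyperedge $e$ of color $s\bmod\chi$, and any odd multiple $j$ of $2^s$ in $(0,2^h)$. Create a terminal $(e,j)$ as a child of $b_{h-1-s}$, and join it to $v_j$ for every $v\in e$. This terminal has level $h-s$. The instance has polynomial size, and $\Delta_s\le\Delta$.

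Buying the paths of a minimum cover and all edges of weight $0$ gives every terminal an arm to $r$. Hence $\mathrm{OPT}\le2^h\nu$.

Now let $A$ be any feasible solution. The arm of $(e,j)$ starts at $v_j$ for some $v\in e$. No other terminal is adjacent to $v_j$. A terminal adjacent to $v_{j'}$, with $0<|j'-j|<2^s$, has a larger level. So the arm contains the whole segment from $v_j$ to $v_{j-2^s}$, or the whole segment from $v_j$ to $v_{j+2^s}$.

Choose $a$ uniformly from $\{0,\dots,2^h-1\}$, and put $S_a=\{v:v_av_{a+1}\in A\}$. Then $\mathbf E|S_a|=w(A)/2^h$.

Fix a hyperedge $e$, and reveal the bits of $a$ from the highest down. There are $q$ positions $s$ that correspond to the color of $e$. At each of them, the higher bits determine a terminal $(e,j)$ with $j-2^s\le a<j+2^s$. At least one value of bit $s$ then forces $S_a$ to meet $e$. Hence $S_a$ misses $e$ with probability at most $2^{-q}$.

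There are at most $D\nu$ hyperedges. Adding one vertex for each missed hyperedge turns $S_a$ into a cover. Therefore
$$(1-2^{-q}D)\,2^h\nu\le\mathrm{OPT}\le2^h\nu.$$
Taking $q$ large enough completes the reduction. ■
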